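\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title[Optimal rates for a subgradient-type method]{Optimal dimension-free rates for a subgradient-type method for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the subgradient-type method of Iiduka and Yamada, Pischke and Kohlenbach bounded the position of \emph{some} window of iterates which has small diameter and consists of approximate solutions. We show that \emph{every} window beyond an explicit index has these properties, provided that the search balls of the method are kept fixed or the equilibrium function is concave in its first argument. The error on the window from $n$ to $n+t$ is $O((\log(t+2)/\log n)^\gamma)$, independently of the dimension. For a constant step size $\lambda$ and subgradients bounded by $M$, the optimal exponent is $\gamma=\frac12\log_2\frac{2}{\lambda M^2}$. This gives rates of convergence for the residuals without metric regularity. We also improve the general rate of metastability, and we replace it by a bound on the number of fluctuations in the case of proximal mappings.
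\end{abstract}
\maketitle

\section{Introduction}
A Fej\'er monotone iteration in Euclidean space need not have a computable rate of convergence \cite{Neu}. The general results of Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} provide a \emph{rate of metastability} instead, which is a bound on $n$ in the statement
\[
\forall k\in\N\,\forall g\in\N^\N\,\exists n\in\N\,\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\le\frac1{k+1}\right).
\]
Here $[n;m]:=\{n,n+1,\dots,m\}$. Such a bound does not identify the good window, and it says nothing about later iterates.

Pischke and Kohlenbach \cite{PK} applied these results to the following problem. Let $T:\R^N\to\R^N$ be firmly nonexpansive. Let $f:\R^N\times\R^N\to\R$ vanish on the diagonal and be continuous in its first and convex in its second argument.
\begin{problem}\label{problem}
Find $u\in\Fix(T)$ such that $f(u,y)\ge0$ for all $y\in\Fix(T)$.
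\end{problem}
Their main result (Theorems 17 and 23 in the arXiv version of \cite{PK}) is a rate of metastability for an algorithm of Iiduka and Yamada \cite{IY}, with a window that consists of approximate solutions. For the residuals of the algorithm they also obtain rates of metastability. Rates of convergence appear only under a metric regularity assumption.

We show that more is true. Suppose that the balls over which the algorithm maximizes are kept fixed, or that $f$ is concave in its first argument, and that the maximization errors decay polynomially. Then for \emph{all} large $n$ and all $t$, the diameter of $\{x_n,\dots,x_{n+t}\}$ and the residuals of these points are
\[
O\left(\Big(\frac{\log(t+2)}{\log n}\Big)^{\gamma}\right).
\]
The constant is explicit and independent of $N$, and we determine the best possible $\gamma$ for every constant step size.

\subsection{Analytical background}
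We refer to \cite{BC} for the following facts. Firm nonexpansiveness means that
\[
\norm{Tx-Ty}^2+\norm{(x-Tx)-(y-Ty)}^2\le\norm{x-y}^2
\]
for all $x,y$, or equivalently that $2T-\Id$ is nonexpansive. In particular $T$ and $\Id-T$ are nonexpansive. For a proper lower semicontinuous convex $\varphi$, the \emph{proximal mapping} $\mathrm{prox}_\varphi$ sends $p$ to the minimizer of $\varphi+\frac12\norm{\cdot-p}^2$. It is firmly nonexpansive and equals $\Id-\nabla\psi$, where the Moreau envelope $\psi$ of $\varphi$ is convex with $1$-Lipschitz gradient. Projections onto nonempty closed convex sets are proximal mappings.

\subsection{The method of Iiduka and Yamada}
\begin{algorithm}\label{alg}
Choose $x_0\in\R^N$ and $\rho_0\ge\norm{x_0}$. In step $n$, let $K_n$ be the closed ball of radius $\rho_n+1$ around $0$, and choose $\varepsilon_n\ge0$, $\lambda_n>0$, $y_n\in K_n$ and $\xi_n\in\partial f(y_n,\cdot)(x_n)$ such that
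\[
h_n:=f(y_n,x_n)\ge0\quad\text{and}\quad\max_{y\in K_n}f(y,x_n)\le h_n+\varepsilon_n.
\]
Put $z_n:=x_n-\lambda_nh_n\xi_n$, $x_{n+1}:=Tz_n$ and $\rho_{n+1}:=\max\{\rho_n,\norm{x_{n+1}}\}$.
\end{algorithm}
The algorithm of \cite{IY,PK} is the case $\rho_0=\norm{x_0}$. Let $\Omega:=\{u\in\Fix(T)\mid f(y_n,u)\le0\text{ for all }n\in\N\}$.
\begin{theorem}[Iiduka and Yamada \cite{IY}]\label{thm:IY}
Let $\rho_0=\norm{x_0}$. If $\Omega\ne\emptyset$, $\norm{\xi_n}\le M$, $\lambda_n\in[a,b]\subseteq(0,2/M^2)$ and $\varepsilon_n\to0$, then $h_n\to0$, $\norm{x_n-Tx_n}\to0$, and $(x_n)$ converges to a solution of Problem \ref{problem}.
\end{theorem}
Replacing $f,\xi_n,\varepsilon_n,\lambda_n$ by $f/M,\xi_n/M,\varepsilon_n/M,M^2\lambda_n$ changes neither $(x_n)$ nor $(y_n)$. We therefore take $M=1$ and make the \emph{standing assumptions}
\[
u\in\Omega,\qquad R>0,\qquad\norm{x_0-u}\le R,\qquad\norm{\xi_n}\le1,\qquad0<a\le\lambda_n\le b<2.
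\]
We also fix a nondecreasing $\tau:\N\to\N$ with $\varepsilon_n\le1/(k+1)$ for $n\ge\tau(k)$, and we put $\alpha:=a(2-b)\in(0,1]$. The \emph{residual} of $x_n$ is
\[
r_n:=\max\Big\{\norm{x_n-Tx_n},\ \max_{y\in K_n}f(y,x_n)\Big\}.
\]
In \cite{PK}, approximate solutions are the elements of
\[
\Omega_k':=\Big\{p\ \Big|\ \norm{p-Tp}\le\tfrac1{k+1}\text{ and }f(y_j,p)\le\tfrac1{k+1}\text{ for all }j\le k\Big\}.
\]
As the balls $K_n$ increase, $r_n\le1/(k+1)$ and $n\ge k$ imply $x_n\in\Omega_k'$.

\subsection{The scope of the results}
Theorem \ref{thm:meta} needs only the standing assumptions. It gives the conclusions of the main result of \cite{PK} without the moduli of continuity used there, and it lowers the degree in $g(n)$ of the iterated function from $8$ to the optimal value $2$.

Our main result is Theorem \ref{thm:main}, the estimate for all windows announced above. It requires a condition (K) on the balls $K_n$, which can be enforced for any $f$ by taking $\rho_0$ large. Theorem \ref{thm:lower} gives a matching lower bound, and Proposition \ref{prop:K} shows that (K) cannot be omitted. Optimality refers to dimension-free bounds, and we do not determine the best rate for a fixed $N$. For proximal $T$, Theorem \ref{thm:fluc} bounds the number of fluctuations. This kind of information is stronger than a rate of metastability, see \cite{KS}.

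Rates of asymptotic regularity are known for compositions of two firmly nonexpansive mappings \cite{KLAN}. They do not apply here, since $x_n\mapsto z_n$ need not even be continuous. The closest results concern the last iterate of subgradient methods in convex minimization \cite{SZ,LRVZ}. In particular, Zamani and Glineur \cite{ZG} found the exact order $n^{-1/4}$ for the Polyak step size, and \cite{BCCP} studies the role of the dimension for constant steps. In such arguments the iterates are compared with earlier iterates or their averages by means of an objective function, which a general $T$ does not provide. We keep the idea of changing the point of comparison, but we compare with whole orbits of an implicit scheme. Comparisons of this kind are familiar from evolution equations, see \cite{PS}. Our lower bound borrows the device of introducing a new orthogonal direction with each subgradient, as in \cite{HLPR}.

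\section{A first improvement of the rate of metastability}
Put $c_n:=\lambda_n(2-\lambda_n)\ge\alpha$ and $\ell_n(p):=h_n+\langle\xi_n,p-x_n\rangle$. The function $\ell_n$ is $1$-Lipschitz, and $\ell_n\le f(y_n,\cdot)$ by the subgradient inequality. The first lemma is a variant of the estimates in \cite{IY,PK}.
\begin{lemma}\label{lem:energy}
For all $n$ and $p$,
\begin{equation}\label{eq:z}
\norm{z_n-p}^2\le\norm{x_n-p}^2-c_nh_n^2+2\lambda_nh_n\ell_n(p).
\end{equation}
Moreover, $\norm{x_n-u}$ is nonincreasing, $\sum_nh_n^2\le R^2/\alpha$ and $\sum_n\max\{h_n,\norm{x_n-Tx_n}\}^2\le5R^2/\alpha$.
\end{lemma}
\begin{proof}
For \eqref{eq:z}, expand the square and use $\langle\xi_n,x_n-p\rangle=h_n-\ell_n(p)$. Since $\ell_n(u)\le0$ and $Tu=u$, we get
\[
\alpha h_n^2+\norm{z_n-Tz_n}^2\le\norm{x_n-u}^2-\norm{x_{n+1}-u}^2.
\]
As $\Id-T$ is nonexpansive, $\max\{h_n,\norm{x_n-Tx_n}\}\le2h_n+\norm{z_n-Tz_n}$. By Cauchy--Schwarz, the square of this sum is at most $1+4/\alpha\le5/\alpha$ times the left side above. Now sum over $n$.
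\end{proof}
We insert these estimates into the pigeonhole argument of \cite{KLN}, making no attempt to optimize the number $P$ of iterations. We write $\Gamma^{(P)}$ for the $P$-th iterate of $\Gamma$.
\begin{theorem}[Quantitative version of Theorem \ref{thm:IY}, I]\label{thm:meta}
For all $k\in\N$, $g\in\N^\N$ and $n_0\ge\tau(4k+3)$:
\[
\exists n\in[n_0;\Gamma^{(P)}(n_0)]\,\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\le\frac1{k+1}\text{ and }r_i\le\frac1{k+1}\right),
\]
where $P:=\lfloor(1+16R(k+1))^N\rfloor$ and
\begin{gather*}
l(n):=1+\max_{i\le n}g(i),\qquad\nu(n):=\left\lceil20(k+1)l(n)/\sqrt\alpha\right\rceil,\\
\Gamma(n):=\max\{n+l(n),\tau(\nu(n))\}+\left\lceil5R^2\nu(n)^2/\alpha\right\rceil.
\end{gather*}
\end{theorem}
\begin{proof}
Let $\delta:=1/(k+1)$. Given $n_i$, Lemma \ref{lem:energy} yields an index $n_{i+1}$ between $\max\{n_i+l(n_i),\tau(\nu(n_i))\}$ and $\Gamma(n_i)$ such that $h_{n_{i+1}}$, $\norm{x_{n_{i+1}}-Tx_{n_{i+1}}}$ and $\varepsilon_{n_{i+1}}$ are at most $1/\nu(n_i)$. Since $\Gamma$ is nondecreasing, $n_i\le\Gamma^{(i)}(n_0)$. All iterates lie in a ball of radius $R$, so a comparison of volumes gives $i<i'\le P$ with $\norm{x_{n_i}-x_{n_{i'}}}\le\delta/8$.

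Put $n:=n_i$, $p:=x_{n_{i'}}$, $l:=l(n)$ and $\nu:=\nu(n)$. Then $\norm{p-Tp}\le1/\nu$. For $j\in[n;n+g(n)]$ we have $y_j\in K_{n_{i'}}$ and hence $\ell_j(p)\le2/\nu$. By \eqref{eq:z} and $-\alpha h_j^2+8h_j/\nu\le16/(\alpha\nu^2)$,
\[
\norm{x_{j+1}-p}\le\norm{z_j-p}+\frac1\nu\le\Big(\norm{x_j-p}^2+\frac{16}{\alpha\nu^2}\Big)^{1/2}+\frac1\nu\le\norm{x_j-p}+\frac5{\sqrt\alpha\,\nu}.
\]
Thus $\norm{x_j-p}\le\delta/8+5l/(\sqrt\alpha\,\nu)\le3\delta/8$ throughout the window, which bounds its diameter. Finally, $\norm{x_j-Tx_j}\le1/\nu+3\delta/8\le\delta$ and $h_j+\varepsilon_j=\ell_j(x_j)+\varepsilon_j\le2/\nu+3\delta/8+\delta/4\le\delta$.
\end{proof}
\begin{remark}\label{rem:rot}
Let $\tau=0$, let $g$ be constant with value $l$, and fix the other parameters. Our bound is then $O(l^2)$. The bound of \cite{PK} has order $l^{2\cdot4^{P'}}$, where $P'=\lceil8(k+1)\sqrt NL\rceil^N$ and $L$ bounds the diameter of $(x_n)$. The order $l^2$ is optimal. Indeed, take $f=0$, $\norm{x_0}=1$, $l\ge3$ and $T=(\Id+U)/2$, where $U$ rotates $\R^2$ by $2\pi/l$. Then $\norm{x_{n+l}-x_n}\ge\cos^n(\pi/l)$, which exceeds $1/2$ for all $n$ up to a constant multiple of $l^2$.
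\end{remark}

\section{Adding a condition on the search balls}
When $K_n$ grows, a new point $y_n$ may reveal that the earlier iterates were poor. The following condition limits this effect.
\begin{definition}
A run of Algorithm \ref{alg} satisfies \emph{condition} (K) with constant $\Lambda\ge0$ if
\[
f(y_j,x_i)\le\big(1+\Lambda(\rho_j-\rho_i)\big)(h_i+\varepsilon_i)\qquad\text{for all }i\le j.
\]
\end{definition}
\begin{lemma}\label{lem:K}
\leavevmode
\begin{enumerate}[(i)]
\item If $(\rho_n)$ is constant, then {\rm(K)} holds with $\Lambda=0$. This is the case if $\rho_0\ge\norm{x_0}+2R$ or $0\in\Omega$.
\item If $f$ is concave in its first argument, then {\rm(K)} holds with $\Lambda=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $y_j\in K_i$, and the two sufficient conditions follow from Lemma \ref{lem:energy}. For (ii), let $\vartheta:=1+\rho_j-\rho_i$ and $y:=(1-1/\vartheta)x_i+y_j/\vartheta$. Then $\norm y\le\rho_i+1$, and so $f(y_j,x_i)/\vartheta\le f(y,x_i)\le h_i+\varepsilon_i$.
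\end{proof}
Case (ii) includes convex minimization, convex-concave saddle point problems and monotone affine variational inequalities. The assumption $u\in\Omega$ always refers to the run in question. It holds for every $\rho_0$ if $u\in\Fix(T)$ and $f(\cdot,u)\le0$.

For the rest of this section we assume (K) and put
\[
\kappa:=1-\min_{\lambda\in[a,b]}\frac{2b\lambda(2-\lambda)}{(\lambda+b)^2},\qquad\Theta:=1+2\Lambda R,\qquad\mu_0:=\frac{1-\kappa}{\Theta^2},\qquad\beta_0:=\frac{\alpha\mu_0}{74\Theta^2}.
\]
Taking $\lambda=b$ shows that $b/2\le\kappa<1$. The identity
\[
4b\lambda(2-\lambda)-(2-b)(\lambda+b)^2=(b-\lambda)\big((2+3b)\lambda-b(2-b)\big)
\]
shows that
\begin{equation}\label{eq:kappa}
\kappa=b/2\quad\text{whenever}\quad a\ge\frac{b(2-b)}{2+3b},\quad\text{in particular if }a=b.
\end{equation}

\subsection{Comparison orbits}
Fix a horizon $H\in\N$ and let $G:=\max\{0,\ell_0,\dots,\ell_H\}$. This function is convex and $G(u)=0$. For $j\le H$, we have
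\begin{equation}\label{eq:G}
G(x_j)\le\big(1+\Lambda(\rho_H-\rho_j)\big)(h_j+\varepsilon_j)\quad\text{and}\quad\rho_H-\rho_j\le\max_{i\in[j;H]}\norm{x_i-x_j}\le2R.
\end{equation}
The first inequality uses $y_i\in K_j$ for $i\le j$, and (K) for $i>j$. Define
\begin{gather*}
J:=\mathrm{prox}_{bG^2/2},\qquad S:=T\circ J,\\
e(p):=G(Jp),\qquad\sigma(p):=\norm{p-Sp},\qquad w_j:=\lambda_jh_j+bG(x_j).
\end{gather*}
Then $Su=u$ and $e(u)=0$. The mapping $S$ is an implicit version of one step of the algorithm. It is nonexpansive, so $\sigma$ does not increase along its orbits.
\begin{lemma}\label{lem:S}
For all $p,v\in\R^N$ and $j\le H$:
\begin{align}
\norm{Sp-Sv}^2&\le\norm{p-v}^2-2b(e(p)-e(v))^2-\tfrac12\norm{(p-Sp)-(v-Sv)}^2,\label{eq:SS}\\
\norm{x_{j+1}-Sp}^2&\le\norm{x_j-p}^2-c_jh_j^2+\min\{2e(p)w_j,\ w_j^2/(2b)\}.\label{eq:xS}
\end{align}
\end{lemma}
\begin{proof}
In the minimization defining $Jp$, compare $Jp$ with $Jp+\theta(x-Jp)$, use the convexity of $G\ge0$ and let $\theta\downarrow0$. This gives
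\begin{equation}\label{eq:prox}
\langle p-Jp,x-Jp\rangle\le b\,e(p)(G(x)-e(p))\qquad\text{for all }x.
\end{equation}
Let $d_1:=(p-Jp)-(v-Jv)$ and $d_2:=(Jp-Sp)-(Jv-Sv)$. Adding \eqref{eq:prox} for the pairs $(p,Jv)$ and $(v,Jp)$ yields $\langle d_1,Jp-Jv\rangle\ge b(e(p)-e(v))^2$. Hence
\[
\norm{p-v}^2\ge\norm{Jp-Jv}^2+\norm{d_1}^2+2b(e(p)-e(v))^2.
\]
Since $\norm{Jp-Jv}^2\ge\norm{Sp-Sv}^2+\norm{d_2}^2$ and $\norm{d_1}^2+\norm{d_2}^2\ge\frac12\norm{d_1+d_2}^2$, we obtain \eqref{eq:SS}.

Next, \eqref{eq:prox} implies $\norm{x_j-Jp}^2\le\norm{x_j-p}^2+2be(p)(G(x_j)-e(p))$. Together with \eqref{eq:z} and $\ell_j(Jp)\le e(p)$, this gives
\[
\norm{x_{j+1}-Sp}^2\le\norm{z_j-Jp}^2\le\norm{x_j-p}^2-c_jh_j^2+2e(p)w_j-2be(p)^2,
\]
and \eqref{eq:xS} follows.
\end{proof}
The next definition describes orbits which can stand in for the solution $u$ during the last $s$ steps before $H$.
\begin{definition}
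Let $s\in[1;H]$, $d>0$ and $0<\beta\le\beta_0$. An \emph{$(s,d,\beta)$-guide} is a sequence $v_{H-s},\dots,v_H$ with $\norm{x_{H-s}-v_{H-s}}\le d$ such that, for $H-s\le j<H$,
\[
v_{j+1}=Sv_j,\qquad\sigma(v_j)\le d/s,\qquad\max\{e(v_j),\varepsilon_j\}\le\beta d/\sqrt s.
\]
\end{definition}
\begin{lemma}\label{lem:guide}
Let $(v_j)$ be an $(s,d,\beta)$-guide and $m:=H-s$. For $j\in[m;H]$,
\begin{equation}\label{eq:guide}
\norm{x_j-v_j}^2+\Big(1-\frac\beta2\Big)\sum_{i=m}^{j-1}c_ih_i^2\le\Big(1+\frac{36\Theta^2\beta}\alpha\Big)d^2.
\end{equation}
Moreover, $\{x_m,\dots,x_H\}$ has diameter at most $4d$, and $r_j\le8d/\sqrt\alpha$ for $m\le j<H$.
\end{lemma}
\begin{proof}
Put $\bar e:=\beta d/\sqrt s$. For $m\le i<H$, \eqref{eq:G} gives $w_i\le\Theta(4h_i+2\bar e)$, so that
\[
2e(v_i)w_i\le8\Theta\bar eh_i+4\Theta\bar e^2\le\frac{\alpha\beta}2h_i^2+\frac{36\Theta^2\bar e^2}{\alpha\beta}\le\frac\beta2c_ih_i^2+\frac{36\Theta^2\beta}\alpha\cdot\frac{d^2}s.
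\]
Summing \eqref{eq:xS} with $p=v_i$ proves \eqref{eq:guide}. Its right side is at most $2d^2$. Hence $\norm{x_j-v_j}\le\sqrt2d$, and $h_j\le2d/\sqrt\alpha$ for $j<H$. The guide has diameter at most $d$, which gives the bound $(2\sqrt2+1)d\le4d$. The estimate for $r_j$ follows from $\varepsilon_j\le d$ and $\norm{x_j-Tx_j}\le\norm{x_j-x_{j+1}}+2h_j$.
\end{proof}
The central step is a dichotomy. If the subgradient steps are large in total, then the iterates approach the guide. If they are small, then the iterates stay near a new orbit of $S$, which has had time to slow down. In both cases we get a better guide for about $\sqrt s$ steps.
\begin{lemma}\label{lem:refine}
Suppose that there is an $(s,d,\beta)$-guide. Put
\[
\vartheta:=\min\{\Theta,1+4\Lambda d\},\qquad\mu:=\frac{1-\kappa}{\vartheta^2},\qquad d':=\Big(1-\mu+\frac{37\Theta^2\beta}\alpha\Big)^{1/2}d.
\]
If $0<\beta'\le\beta_0$ and $s'$ is an integer with $1\le s'\le(b\beta')^2\sqrt s/32$, then there is an $(s',d',\beta')$-guide.
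\end{lemma}
\begin{proof}
Let $(v_j)$ be the given guide, $m:=H-s$ and $m':=H-s'$, so that $m'-m\ge s/2$. Put $p_j:=S^{j-m}x_m$. We show that one of $(v_j)$ and $(p_j)$, restricted to $[m';H]$, is the required guide.

By \eqref{eq:SS}, we have $\norm{p_j-v_j}\le d$ and $\sum_{j=m}^{m'-1}(\sigma(p_j)-\sigma(v_j))^2\le2d^2$. So some $j\in[m;m'-1]$ satisfies $\sigma(p_j)\le d/s+2d/\sqrt s$. By monotonicity, $\sigma(p_j)\le3d/\sqrt s$ for all $j\ge m'$. For $m'\le j<H$, another use of \eqref{eq:SS} gives
\[
2b(e(p_j)-e(v_j))^2\le\norm{p_j-v_j}^2-\norm{p_{j+1}-v_{j+1}}^2\le2d(\sigma(p_j)+\sigma(v_j))\le\frac{8d^2}{\sqrt s}.
\]
Since $d'\ge\sqrt\kappa\,d\ge\sqrt{b/2}\,d$, the bound on $s'$ implies for these $j$ that
\[
\max\{\sigma(p_j),\sigma(v_j)\}\le\frac{3d}{\sqrt s}\le\frac{d'}{s'},\qquad\max\{e(p_j),e(v_j),\varepsilon_j\}\le\frac{4d}{\sqrt b\,s^{1/4}}\le\frac{\beta'd'}{\sqrt{s'}}.
\]

It remains to show that $v_{m'}$ or $p_{m'}$ is within $d'$ of $x_{m'}$. Let $W:=\sum_{j=m}^{m'-1}c_jh_j^2$. If $W\ge\mu d^2$, then \eqref{eq:guide} gives $\norm{x_{m'}-v_{m'}}\le d'$. So assume $W<\mu d^2$. By \eqref{eq:G} and the diameter bound of Lemma \ref{lem:guide},
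\[
w_j\le\vartheta\big((\lambda_j+b)h_j+b\beta d/\sqrt s\big)\qquad(m\le j<H).
\]
The definition of $\kappa$ gives $(\lambda_j+b)^2/(2b)\le c_j/(1-\kappa)$. With $(x+y)^2\le(1+\beta)x^2+2y^2/\beta$, we get
\[
\frac{w_j^2}{2b}\le\frac{1+\beta}\mu c_jh_j^2+\frac{2\Theta^2\beta d^2}s.
\]
As $p_m=x_m$, summing \eqref{eq:xS} with $p=p_j$ now yields
\[
\norm{x_{m'}-p_{m'}}^2\le\Big(\frac{1+\beta}\mu-1\Big)W+2\Theta^2\beta d^2\le(1-\mu+3\Theta^2\beta)d^2\le d'^2.\qedhere
\]
\end{proof}

\subsection{Rates of convergence}
Lemma \ref{lem:refine} essentially halves $\log s$ and multiplies $d^2$ by $\kappa$. This explains the exponent in our main result, whose constants are
\[
\gamma:=\frac12\log_2\frac1\kappa,\qquad B:=\left\lceil\frac{32}{(b\beta_0)^2}\right\rceil,\qquad C:=\frac{8(\log_2(32B^2))^\gamma}{\sqrt{\alpha\kappa}}\exp\Big(\frac{1+32\Lambda R/\mu_0}{2\kappa}\Big).
\]
They depend only on $a$, $b$ and $\Lambda R$.
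\begin{theorem}[Quantitative version of Theorem \ref{thm:IY}, II]\label{thm:main}
Assume {\rm(K)}. Let $n,s,t\in\N$ with $2\le s\le n$ and $\varepsilon_j\le R/\sqrt s$ for all $j\in[n-s;n+t]$. Then
\begin{equation}\label{eq:main}
\max\{\norm{x_i-x_j},r_i\}\le CR\Big(\frac{\log(t+2)}{\log s}\Big)^\gamma\qquad\text{for all }i,j\in[n;n+t].
\end{equation}
In particular, for all $k,t\in\N$:
\[
\forall n\ge\Psi(k,t)\,\forall i,j\in[n;n+t]\left(\norm{x_i-x_j}\le\frac1{k+1}\text{ and }r_i\le\frac1{k+1}\right),
\]
where
\[
\Psi(k,t):=s(k,t)+\tau\Big(\Big\lceil\sqrt{s(k,t)}/R\Big\rceil\Big)\quad\text{and}\quad s(k,t):=\left\lceil(t+2)^{(CR(k+1))^{1/\gamma}}\right\rceil.
\]
\end{theorem}
\begin{proof}
Put $H:=n+t+1$ and $Y:=16B^2(t+1)$, and note that $\log Y\le\log_2(32B^2)\log(t+2)$. If $s<Y$, the right side of \eqref{eq:main} is at least $8R/\sqrt\alpha$, and the claim follows from Lemma \ref{lem:energy} and $\varepsilon_i\le R$. Otherwise let $i^*\ge0$ be maximal with $Y^{2^{i^*}}\le s$. Define
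\[
s_0:=t+1,\qquad s_{i+1}:=(4^iBs_i)^2,\qquad\beta_i:=2^{-i}\beta_0.
\]
Then $s_i\le(b\beta_i)^2\sqrt{s_{i+1}}/32$, and $16^{i+1}B^2s_i=Y^{2^i}$ by induction. Hence $s_{i^*}\le s$ and, since $B\ge1/\beta_0$, also $1/\sqrt s\le\beta_{i^*}/\sqrt{s_{i^*}}$. Therefore the constant sequence $u$ is an $(s_{i^*},R,\beta_{i^*})$-guide.

Starting from $d_{i^*}:=R$, Lemma \ref{lem:refine} produces $(s_i,d_i,\beta_i)$-guides for $i=i^*-1,\dots,0$. We have $37\Theta^2\beta_i/\alpha=2^{-i-1}\mu_0$ and $1-\vartheta^{-2}\le2(\vartheta-1)$ for $\vartheta\ge1$. It follows that
\[
\frac{d_{i-1}^2}{d_i^2}\le\min\Big\{1-\frac{\mu_0}2,\ \kappa+8\Lambda d_i+2^{-i}\Big\}\qquad(1\le i\le i^*).
\]
The first bound gives $\sum_id_i\le4R/\mu_0$. The second then gives
\[
d_0^2\le\kappa^{i^*}R^2\exp\Big(\frac{1+32\Lambda R/\mu_0}\kappa\Big).
\]
By the maximality of $i^*$, we have $\kappa^{(i^*+1)/2}=2^{-\gamma(i^*+1)}\le(\log Y/\log s)^\gamma$. Since $H-s_0=n$, Lemma \ref{lem:guide} for the last guide proves \eqref{eq:main}. The second claim is the case $s=s(k,t)$.
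\end{proof}
\begin{remark}
Thus $\Psi(\cdot,0)$ is a rate of convergence for $r_n\to0$, and $x_n\in\Omega_k'$ for \emph{all} $n\ge\max\{k,\Psi(k,0)\}$. Suppose further that $\varepsilon_j\le R/\sqrt{j+1}$ for all $j$. Then we may take $s=\lceil n/2\rceil$, so every $n\ge3$ with
\[
g(n)+2\le(n/2)^{(CR(k+1))^{-1/\gamma}}
\]
witnesses metastability for $k$ and $g$. If $\varepsilon_j$ decays at any other polynomial rate, one can take a small power of $n$ for $s$. The proof uses no compactness and is valid in every real Hilbert space, with suprema over $K_n$ in place of maxima.
\end{remark}

\subsection{Proximal mappings}
The same comparison orbits strengthen the Cauchy statement for arbitrary $g$ when $T$ is proximal, for example a projection. We say that $(x_n)$ has $F$ \emph{fluctuations of size $\delta$} if there are indices $i_1<j_1\le i_2<\dots\le i_F<j_F$ with $\norm{x_{i_l}-x_{j_l}}>\delta$ for all $l$.

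A sequence $(p_j)$ is \emph{self-contracted} if $\norm{p_j-p_l}\le\norm{p_i-p_l}$ for $i\le j\le l$. By \cite[Theorem 3.3]{DDDL}, there is $C_N\ge1$, depending only on $N$, such that the length $\sum_j\norm{p_{j+1}-p_j}$ of a self-contracted sequence in $\R^N$ is at most $C_N$ times its diameter.
\begin{theorem}[Quantitative version of Theorem \ref{thm:IY}, III]\label{thm:fluc}
Assume {\rm(K)}, $T=\mathrm{prox}_\varphi$ and $\sum_j\varepsilon_j^2\le\mathcal E<\infty$. Put $V:=\Theta(8R^2/\alpha+2\mathcal E)^{1/2}$. Then $(x_n)$ has at most
\[
F(k):=\left\lfloor(20C_N)^4V^2(k+1)^2\right\rfloor
\]
fluctuations of size $1/(k+1)$. In particular, $\tilde g^{(F(k))}(0)$ is a rate of metastability, where $\tilde g(n):=n+g(n)$.
\end{theorem}
\begin{proof}
Fix $H$. We have $S=\mathrm{prox}_\varphi\circ(\Id-\nabla\psi)$, where $\psi$ is the Moreau envelope of $bG^2/2$. The orbits of $S$ are self-contracted by an argument of B\"ohm and Daniilidis. Indeed, \cite[Lemma 3.5]{BD} states that
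\[
(\varphi+\psi)(Sp)+\tfrac12\norm{Sp-z}^2\le(\varphi+\psi)(z)+\tfrac12\norm{p-z}^2\qquad\text{for all }p,z.
\]
Taking $z=p$ shows that $\varphi+\psi$ does not increase along an orbit. Taking for $z$ a later point of the orbit then gives $\norm{Sp-z}\le\norm{p-z}$.

Put $\omega_j:=w_j^2/(2b)$. By \eqref{eq:G}, $\omega_j\le\Theta^2(8h_j^2+2\varepsilon_j^2)$, so $\sum_{j\le H}\omega_j\le V^2$. By \eqref{eq:xS},
\begin{equation}\label{eq:shadow}
\norm{x_j-S^{j-m}x_m}^2\le\omega_m+\dots+\omega_{j-1}\qquad(m\le j\le H).
\end{equation}
Let $Q(\delta)$ be the least number of intervals in a partition of $[0;H]$ such that $(x_j)$ has diameter at most $\delta$ on each of them. Take such a partition, and put $A:=10C_N$ and $\delta':=\delta/A$.

Cut each interval greedily into maximal pieces $[m;m']$ with $\omega_m+\dots+\omega_{m'-1}\le\delta'^2/16$. Each piece other than the last of its interval has $\omega_m+\dots+\omega_{m'}>\delta'^2/16$. So there are at most $Q(\delta)+16V^2/\delta'^2$ pieces. By \eqref{eq:shadow}, on each piece $(x_j)$ stays within $\delta'/4$ of an orbit of $S$. On that piece the orbit has diameter at most $2\delta$ and therefore length at most $2C_N\delta$. Cutting greedily again, we split it into at most $1+4C_NA\le A^2/2$ parts of length at most $\delta'/2$. On each part, $(x_j)$ has diameter at most $\delta'$. Hence
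\[
Q(\delta/A)\le\frac{A^2}2\Big(Q(\delta)+\frac{16A^2V^2}{\delta^2}\Big).
\]
As $V\ge2R$, we have $Q(V)=1$, and induction gives $Q(V/A^i)\le16A^{2i+2}$. Thus $Q(\delta)\le16A^4V^2/\delta^2$ for $\delta\le V$. There are at most $Q(\delta)-1$ fluctuations of size $\delta$ in $[0;H]$, and none if $\delta\ge V$. Since $H$ was arbitrary, the first claim follows. Consequently one of the windows $[\tilde g^{(i)}(0);\tilde g^{(i+1)}(0)]$ with $0\le i\le F(k)$ contains no fluctuation of size $1/(k+1)$.
\end{proof}
\begin{remark}
The exponent $2$ is optimal already in $\R^2$. Let $T=\Id$, $\lambda_j=1$, $\varepsilon_j=0$ and $f(y,x)=\phi(x)-\phi(y)$, where $\phi$ is the larger of the distances to two lines through $0$ at a small angle $\theta$. Started at a unit vector on one line, the algorithm projects alternately onto the lines, and $\norm{x_{j+1}-x_j}=\sin\theta\cos^j\theta$. For general $T$ there is no uniform bound on fluctuations, by the example in Remark \ref{rem:rot}.
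\end{remark}

\section{Optimality}
\subsection{The exponent}
We construct runs in which each use of Lemma \ref{lem:refine} is essentially tight. An averaged shift carries mass to a region where it causes subgradient steps. These steps create new mass, which causes larger steps at a later time, and so on. We first isolate the transport.

On $\ell^2(\mathbb Z)$, let $U$ be the right shift, $T_0:=(\Id+U)/2$, and $\Pi$ the orthogonal projection onto the coordinates with index at least $0$.
\begin{lemma}\label{lem:transport}
Let $q\ge2^9$, $Y\ge1$ and $s\ge0$ be integers, $\theta:=1/(q^8Y)$ and $D:=T_0(\Id-\theta\Pi)$. There is a finitely supported unit vector $v$ with nonnegative coordinates such that
\[
\norm{\Pi D^lv}\ge(1-7/q)(1-\theta)^{l-s}\qquad\text{for }s\le l\le2^{11}q^{10}Y^2.
\]
\end{lemma}
\begin{proof}
Put $y:=q^6Y$ and $w:=q^7Y$. Let $v$ equal $w^{-1/2}$ on the $w$ consecutive coordinates starting at $-\lfloor s/2\rfloor$, and $0$ elsewhere. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1\}$, and $Z_i:=\omega_1+\dots+\omega_i$. Then $D^lv$ is the expectation of the nonnegative vector
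\[
X:=U^{\omega_l}(\Id-\theta\Pi)\cdots U^{\omega_1}(\Id-\theta\Pi)v.
\]
By Kolmogorov's maximal inequality, the event that $|Z_i-i/2|\le y$ for all $i\le l$ has probability at least $1-l/(4y^2)\ge1-1/q$. On this event, $U^{Z_i}v$ is supported on negative indices whenever $i<s-4w$. So at most $l-s+4w$ of the factors $\Id-\theta\Pi$ have any effect, and coordinatewise
\[
X\ge(1-\theta)^{l-s+4w}U^{Z_l}v\ge(1-4/q)(1-\theta)^{l-s}U^{Z_l}v.
\]
The unit vector $v':=U^{\lfloor l/2\rfloor}v$ satisfies $\Pi v'=v'$, and on the same event $\langle U^{Z_l}v,v'\rangle\ge1-(y+1)/w\ge1-2/q$. Hence
\[
\norm{\Pi D^lv}\ge\mathbb E\langle X,v'\rangle\ge(1-1/q)(1-4/q)(1-2/q)(1-\theta)^{l-s}.\qedhere
\]
\end{proof}
\begin{theorem}[Optimality of Theorem \ref{thm:main}]\label{thm:lower}
Let $\lambda\in(0,2)$ and $\gamma:=\frac12\log_2(2/\lambda)$. There is $c(\lambda)>0$ with the following property. For all integers $2\le t\le n$ there are a dimension $N$, a linear firmly nonexpansive $T$, a convex $1$-Lipschitz function $\phi$, and a run of Algorithm \ref{alg} for $f(y,x)=\phi(x)-\phi(y)$ with $\norm{x_0}=1$, $0\in\Omega$, $\lambda_j=\lambda$ and $\varepsilon_j=0$, such that
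\[
\norm{x_{n+t}-x_n}\ge c(\lambda)\Big(\frac{\log t}{\log n}\Big)^\gamma.
\]
For $t=2$, both $h_n$ and $\norm{x_{n+1}-Tx_{n+1}}$ are also at least $c(\lambda)(\log n)^{-\gamma}$.
\end{theorem}
\begin{proof}
For $i\ge0$ put
\[
q_i:=2^{9+i}\lceil1/\lambda\rceil,\quad Y_i:=t^{2^i},\quad\theta_i:=\frac1{q_i^8Y_i},\quad L_i:=q_i^{10}Y_i,\quad m_i:=n-L_1-\dots-L_i.
\]
Let $i^*$ be maximal with $m_{i^*}\ge0$. Then $t^{2^{i^*}}\le n$ and $m_{i^*}<L_{i^*+1}$. Put $I_0:=[n;n+t-1]$ and $I_i:=[m_i;m_{i-1}-1]$ for $1\le i\le i^*$.

\emph{The space.} We form an orthogonal sum of components, on which we define $T$, a diagonal operator $E$ and unit vectors as follows.
\begin{itemize}
\item There is one component $X_*=\ell^2(\mathbb Z)$ of \emph{generation} $i^*$. For $0\le i<i^*$ and $j\in I_{i+1}$, there is a component $X_j=\ell^2(\mathbb Z)$ of generation $i$. On components of generation $i$, let $T:=T_0$ and $E:=\sqrt{\theta_i/\lambda}\,\Pi$. Let $v_j\in X_j$ be given by Lemma \ref{lem:transport} for $(q,Y,s)=(q_i,Y_i,m_i-j)$, and $v_*\in X_*$ for $(q_{i^*},Y_{i^*},m_{i^*})$.
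\item For $j\in I_0$, there is a component $X_j=\R^2$ with $T:=\mathrm{diag}(1,1/2)$, $E:=0$ and $v_j:=(1,1)/\sqrt2$.
\end{itemize}
For $j<m_{i^*}$ put $v_j:=0$. The mapping $T$ is firmly nonexpansive, and $\norm E<1$.

\emph{The run.} Let $x_0:=v_*$. For $j<n+t$, put $h_j:=\norm{Ex_j}$ and $\zeta_j:=E^2x_j/h_j$, with $\zeta_j:=0$ if $h_j=0$. Then $\norm{\zeta_j}\le\norm E$. Define
\begin{gather*}
\xi_j:=\zeta_j-(1-\norm{\zeta_j}^2)^{1/2}v_j,\qquad\eta_j:=\lambda h_j(1-\norm{\zeta_j}^2)^{1/2},\\
x_{j+1}:=T(x_j-\lambda h_j\xi_j)=T\big((\Id-\lambda E^2)x_j+\eta_jv_j\big).
\end{gather*}
By induction, $x_j$ has nonnegative coordinates and vanishes on $X_{j'}$ for all $j'\ge j$. Hence $\norm{\xi_j}\le1$ and $\langle\xi_j,x_j\rangle=h_j$. By Cauchy--Schwarz, we also have
\[
\langle\xi_{j'},x_j\rangle\le\langle\zeta_{j'},x_j\rangle\le\norm{Ex_j}=h_j\qquad\text{for all }j,j'<n+t.
\]
So $\phi(x):=\max\{0,\langle\xi_0,x\rangle,\dots,\langle\xi_{n+t-1},x\rangle\}$ satisfies $\phi(x_j)=h_j$ and $\xi_j\in\partial\phi(x_j)$. As $\phi\ge0=\phi(0)$, we have defined the beginning of a run with $y_j=0$ and $\varepsilon_j=0$.

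All vectors used so far have finite support. We may therefore restrict each copy of $\mathbb Z$ to a large finite interval and replace $U$ by its compression, which is still nonexpansive. This makes the space finite-dimensional. We continue the run with $y_j=0$ and arbitrary subgradients, so that $0\in\Omega$.

\emph{The estimate.} Put $A_{i^*}:=1$ and $A_i:=\sum_{j\in I_{i+1}}\eta_j^2$ for $i<i^*$, and let $D_i:=T_0(\Id-\theta_i\Pi)$. For $j'\in I_{i+1}$ and $j\in I_i$, the $X_{j'}$-component of $x_j$ is
\[
\eta_{j'}D_i^{j-j'-1}T_0v_{j'}\ge\eta_{j'}D_i^{j-j'}v_{j'}\qquad\text{(coordinatewise)}.
\]
Here $m_i-j'\le j-j'\le2L_{i+1}=2^{11}q_i^{10}Y_i^2$. Likewise, for $j\in I_{i^*}$ the $X_*$-component of $x_j$ is $D_{i^*}^jv_*$, with $m_{i^*}\le j\le2L_{i^*+1}$. Lemma \ref{lem:transport} thus gives
\begin{equation}\label{eq:low}
h_j^2\ge\frac{\theta_i}\lambda\Big(1-\frac7{q_i}\Big)^2(1-\theta_i)^{2(j-m_i)}A_i\qquad(0\le i\le i^*,\ j\in I_i).
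\end{equation}
Let $i\ge1$. For $j\in I_i$, the vector $x_j$ is supported on generations at least $i-1$, so $\norm{\zeta_j}^2\le\theta_{i-1}/\lambda\le1/q_i$. Since $\theta_iL_i=q_i^2$, we also have
\[
\sum_{j\in I_i}(1-\theta_i)^{2(j-m_i)}\ge\frac{1-\exp(-2q_i^2)}{2\theta_i}\ge\frac{1-1/q_i}{2\theta_i}.
\]
Summing \eqref{eq:low} over $I_i$ therefore yields $A_{i-1}\ge\frac\lambda2(1-16/q_i)A_i$. As $\sum_i16/q_i\le1/2$, it follows that
\[
A_0\ge\frac12\Big(\frac\lambda2\Big)^{i^*}=\frac12\,2^{-2\gamma i^*}\ge\frac12\Big(\frac{\log t}{\log n}\Big)^{2\gamma}.
\]
Finally, $\theta_0t=q_0^{-8}$ and $\norm E^2\le1/2$. So \eqref{eq:low} gives $h_j^2\ge A_0/(2\lambda q_0^8t)$ and $\eta_j^2\ge\lambda A_0/(4q_0^8t)$ for $j\in I_0$. The first coordinates of the components $\R^2$ show that
\[
\norm{x_{n+t}-x_n}^2\ge\frac12\sum_{j\in I_0}\eta_j^2\ge\frac{\lambda A_0}{8q_0^8}.
\]
The second coordinate of $X_n$ shows that $\norm{x_{n+1}-Tx_{n+1}}\ge\eta_n/(4\sqrt2)$. All claims follow.
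\end{proof}
\begin{remark}
These runs satisfy (K) with $\Lambda=0$ by Lemma \ref{lem:K}. Hence \eqref{eq:main}, with $s=n$ and $2\le t\le n$, is optimal up to a constant factor throughout the range \eqref{eq:kappa}. Undoing the normalization, the optimal exponent for a constant step size is $\frac12\log_2\frac2{\lambda M^2}$. For example, with $\lambda=1/M^2$ and exact maximization, the worst residual after $n$ steps has order exactly $(\log n)^{-1/2}$. We do not know whether $\gamma$ is optimal outside the range \eqref{eq:kappa}.
\end{remark}

\subsection{The condition on the search balls}
\begin{proposition}\label{prop:K}
Without {\rm(K)}, neither $h_n\to0$ nor $\norm{x_{n+1}-x_n}\to0$ has a rate of convergence depending only on $a$, $b$, $R$, $\tau$ and $N$.
\end{proposition}
\begin{proof}
Let $N=1$, $T=\Id$, $x_0=\rho_0=0$, $\lambda_n=1$ and $\varepsilon_n=0$. For $0<\delta<1/4$ put
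\[
f(y,x):=\chi(y)(y-x),\qquad\chi(y):=\max\{0,\min\{y-1+\delta,\,3-y,\,1\}\}.
\]
The standing assumptions hold with $u=R=3$. As long as $x_n\le1/2$, induction gives $\rho_n=x_n$, $y_n=x_n+1$, $h_n=-\xi_n=x_n+\delta$ and $x_{n+1}=x_n+h_n^2$. Hence there is a first $n$ with $x_n+\delta\ge1/4$. It satisfies $x_n\le5/16$, so $h_n\ge1/4$ and $x_{n+1}-x_n\ge1/16$. Before that time $x_j+\delta$ at most doubles in each step. Thus $n\ge\log_2(1/(4\delta))$, which is unbounded as $\delta\to0$.
\end{proof}

\end{document}
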